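\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\begin{center}
\Large\bf Optimal error rates of classifiers with an unknown data transformation for high-dimension, strongly spiked eigenvalue models
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how fast the misclassification rate can tend to zero under the strongly spiked eigenvalue (SSE) model, for two Gaussian classes with a common covariance matrix.
If the transformation removing the $k$ strong spikes is known, the rate is exponentially small.
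We show that, if it is unknown, the minimax rate with $n$ training observations is $\eps^{n-k-1}$, where $\eps$ is a noise-to-signal ratio, up to a constant factor in $\eps$.
We give a distance-based classifier in the dual space which attains this rate.
Although the Bayes rule is linear, the best linear classifier attains only the square root of the rate.
Finally, we determine the exact optimal error exponents as $n\to\infty$, for all classifiers and for linear classifiers.
Both equal the exponent for the known transformation up to an error rate of $\ee^{-n/2}$, and the three exponents separate beyond that point.
\end{abstract}

\section{Introduction}
In high-dimension, low-sample-size (HDLSS) classification, a rule has to be learned from far fewer observations than variables.
Let the population $\pi_i$ be $N_p(\mu_i,\Sigma)$ for $i=1,2$, where all the parameters are unknown.
Let $\lambda_1\ge\cdots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $h_1,\dots,h_p$.
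From $\pi_i$ we take $n_i\ge2$ independent observations, with sample mean $\bar x_i$ and sample covariance matrix $S_i$.
Put $n=n_1+n_2$ and $m=n_1n_2/n$, and assume $p\ge n$.
An independent observation $x_0$ is to be classified.
We write $e(i)$ for the probability of misclassification when $x_0\in\pi_i$, taken over both $x_0$ and the training data.

\citet{CH09} and \citet{AY14} studied a bias-corrected distance-based discriminant analysis (DBDA), whose variance is governed by $\tr(\Sigma^2)$.
It deteriorates under the strongly spiked eigenvalue (SSE) model of \citet{AY18}, in which $\lambda_1^2/\tr(\Sigma^2)$ stays away from zero.
\citet{AY19} found evidence for this model in six microarray data sets and removed the $k$ strong spikes by the transformation
$$
A=I_p-\sum_{r=1}^kh_rh_r^T .
$$
For a common covariance matrix, their rule chooses $\pi_1$ when
\begin{equation}
W_A(x_0)=\Big(x_0-\frac{\bar x_1+\bar x_2}{2}\Big)^TA(\bar x_2-\bar x_1)-\frac{\tr(AS_1)}{2n_1}+\frac{\tr(AS_2)}{2n_2}
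\label{oracle}
\end{equation}
is negative. We call this the oracle rule.
They estimated the eigenstructure by the noise-reduction (NR) methodology of \citet{YA12} and obtained a linear rule, T-DBDA.
They proved that, as $n,p\to\infty$, the error rates of T-DBDA and the oracle rule differ by $o(1)$.
Their theory also covers non-Gaussian data and unequal covariance matrices.

An additive $o(1)$ does not compare two error rates which both tend to zero. This leads to the following question.
\begin{quote}
\emph{How small can $e(i)$ be made when $A$ is unknown? Does it suffice to estimate $A$ from the training data and then use a linear rule?}
\end{quote}

For fixed $n$, \citet{I20}, \citet{CAJ21} and \citet{KAJ22} constructed classifiers with $e(i)\to0$ under strong spikes.
\citet{N26} showed that the support vector machine lacks this property.
For $\Sigma=I_p$, \citet{N22} found the optimal error exponent.
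\citet{MNS21} treated unknown $\Sigma$ with the signal measured against $\lambda_1$, in which case a linear rule that ignores the spikes is minimax.
Their bounds for rules that adapt to a few large eigenvalues contain an additive term $\ee^{-cn}$.
\citet{BW23} obtained minimax rates for the excess risk in latent factor models, with upper bounds holding with probability $1-O(n^{-1})$.
As far as we know, the optimal decay of $e(i)$ has not been determined for spikes that are as strong as the signal.

In this paper, we answer both parts of the question.
Suppose that $\lambda_{k+1}\le1$, that $\|A(\mu_2-\mu_1)\|^2$ is close to $\Delta_*$, and put $\eps=p^{1/2}/\Delta_*$.
Under the conditions in Section 2, the oracle rule has $e(i)\le\exp(-cn/\eps^2)$.
We prove that, up to a constant factor in $\eps$, the minimax error rate is
$$
\eps^{\,n-k-1}\ \text{ over all classifiers,}\qquad \eps^{\,(n-k-1)/2}\ \text{ over linear classifiers.}
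$$
Thus a linear rule needs about twice as many observations to reach the same power of $\eps$.
When $n\to\infty$ and $\eps$ stays of order one, we find both minimax error exponents in closed form.

Section 2 sets out the model and evaluates the oracle rule.
Section 3 gives classifiers for unknown $A$, with an error bound valid for every $\Sigma$.
Section 4 gives the optimal rates and exponents.
Section 5 illustrates them, and Section 6 contains the proofs.

\section{Error rate for a known transformation}
Let $k\ge1$ and $d=n-k-1$. Write
$$
\mu=\mu_2-\mu_1,\quad \mu_A=A\mu,\quad \Delta_A=\|\mu_A\|^2,\quad \Psi=\sum_{r>k}\lambda_r^2,\quad
\omega=\big(h_r^T\mu/\lambda_r^{1/2}\big)_{r\le k}.
$$
Take nominal values $\Delta_*>0$ and $\lambda_1^*\ge\cdots\ge\lambda_k^*>0$, and put $\zeta=n^{-1/4}/2$.
Let $\Theta$ be the set of all $(\mu_1,\mu_2,\Sigma)$ satisfying the following model:
\begin{description}
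\item[(M-i)] $|\lambda_r/\lambda_r^*-1|\le\zeta$ for $r\le k$, \ $\lambda_{k+1}\le1$, \ $|\Delta_A/\Delta_*-1|\le\zeta$ \ and \ $\|\omega\|^2\le\zeta$.
\end{description}
The sizes of the spikes and of the signal are thus known approximately, and their directions are unknown.
The bound $\lambda_{k+1}\le1$ fixes the scale. Let
$$
\eps=\frac{p^{1/2}}{\Delta_*}\quad\text{and}\quad t^2=\frac{m\Delta_*^2}{4p}.
$$
We use the following conditions, in which $c_0\ge1$ is a constant:
\begin{description}
\item[(C-i)] $n\ge k+3$ \ and \ $n\le c_0m$;
\item[(C-ii)] $\Delta_*\le c_0\lambda_k^*$;
\item[(C-iii)] $n\Delta_*\le c_0p$;
\item[(C-iv)] $k$ and $c_0$ are fixed, \ $n\to\infty$, \ $n^2/p\to0$ \ and \ $t^2/n\to\rho\in(0,\infty)$.
\end{description}
Condition (C-ii) says that the spikes are at least of the order of the signal. It implies the SSE model when $\eps$ is bounded.
Under (C-iii), the variance of (\ref{oracle}) is $O(p/n)$.
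Conditions (C-i) and (C-iv) imply $\Delta_*\asymp p^{1/2}$ and $n\Delta_*/p\to0$, so that (C-iii) holds eventually.
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $k$ and $c_0$.

\begin{proposition}
\label{pro1}
Under (C-i) and (C-iii), the oracle rule has $\sup_\Theta e(i)\le\exp(-cn/\eps^2)$ for $i=1,2$.
Under (C-i) and (C-iv), it has $-n^{-1}\log\sup_\Theta e(i)\to\rho/2$.
\end{proposition}

\section{Classifiers for an unknown transformation}
\subsection{Dual representation}
Let $\bar x$ be the mean of all the training observations and let $g=\{n/(n+1)\}^{1/2}$.
Define a $p\times n$ matrix $Y=[Y_1,\dots,Y_n]$ by
$$
Y_1=m^{1/2}(\bar x_2-\bar x_1),\qquad Y_n=g(x_0-\bar x),
$$
and by taking for $Y_2,\dots,Y_{n-1}$ orthonormal within-class contrasts of the training data.
The columns of $Y$ are independent and have covariance matrix $\Sigma$.
Let $u$ and $v$ be the first and last coordinate vectors of $\mathbb R^n$.
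When $x_0\in\pi_i$, we have $E(Y)=\mu y_i^T$ with the \emph{label vector}
$$
y_i=m^{1/2}u+\tau_iv,\qquad \tau_1=-gn_2/n,\quad \tau_2=gn_1/n.
$$
We write $y$ and $\tau$ for the true values.
Then
$$
F:=Y^T[h_1,\dots,h_k]=(Z+y\omega^T)\diag(\lambda_1,\dots,\lambda_k)^{1/2}\quad\text{and}\quad AY=\mu_Ay^T+\Xi,
$$
where $Z$ is an $n\times k$ standard normal matrix and $\Xi$ has independent $N_p(0,A\Sigma A)$ columns.
With $\kappa=\tr(A\Sigma)$, the dual matrix is
\begin{equation}
K:=Y^TY=\kappa I_n+M+N,
\label{dec}
\end{equation}
where
$$
M=FF^T+\Delta_Ayy^T,\qquad N=\Xi^T\Xi-\kappa I_n+y\mu_A^T\Xi+\Xi^T\mu_Ay^T .
$$
The noise $N$ is independent of $F$.
A subscript $\circ$ denotes the training part, that is, restriction to the first $n-1$ coordinates.
We identify $\mathbb R^{n-1}$ with $v^\perp$, so that $y_\circ=m^{1/2}u$.

\subsection{Distance-based classifier in the dual space}
The column space of $M$ has dimension $k+1$ and contains the true label vector, whatever the sizes of the spikes.
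Hence we compare the distances of $y_1$ and $y_2$ from the leading $(k+1)$-dimensional eigenspace of $K$.
Let $\hQ$ be the orthogonal projection onto the eigenvectors belonging to the $d$ smallest eigenvalues of $K$.
We choose $\pi_1$ if
\begin{equation}
\|\hQ y_1\|<\|\hQ y_2\|,
\label{dual}
\end{equation}
and $\pi_2$ otherwise.
We call this rule the ``dual DBDA (D-DBDA)''.
It needs no estimate of $\kappa$. It is not linear in $x_0$, because $x_0$ enters the eigen-decomposition.

\begin{theorem}
\label{thm1}
Let $1\le k\le n-2$ and $\Delta_A>0$, and put
$$
\eps_A=(\Psi+n\lambda_{k+1}^2+n\mu_A^T\Sigma\mu_A)^{1/2}/\Delta_A .
$$
There is an absolute constant $C_0$ such that D-DBDA satisfies
\begin{equation}
e(i)\le\Big\{C_0\,\frac nd\Big(\frac nm\Big)^{1/2}(1+\|\omega\|)\,\eps_A\Big\}^{d}\quad\text{for } i=1,2.
\label{bound}
\end{equation}
\end{theorem}

Theorem \ref{thm1} requires no eigenvalue model and no eigenvalue gap.
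In particular, if $\|\omega\|$ is bounded and $\eps_A\to0$, D-DBDA is consistent for every fixed $n\ge k+2$.

\begin{remark}
The rule (\ref{dual}) amounts to regressing the labels on principal component scores computed with the test point included.
This device is known in regression; see \citet{ASSS21}.
In adaptive detection, \citet{K86} likewise let the test vector enter the covariance estimate.
Our contribution is the error bound and its optimality.
\end{remark}

\subsection{Linear classifier by the NR methodology}
Let $d\ge2$. Let $\hat\lambda_1\ge\cdots\ge\hat\lambda_{n-1}$ be the eigenvalues of $K_\circ$, with unit eigenvectors $\hat u_r$.
Let $\hat\kappa$ be the mean of the last $d-1$ of them, and put
\begin{equation}
\hat\tau_L=\hat a^TKv,\qquad \hat a=\sum_{r=1}^{k+1}\frac{\hat u_r\hat u_r^Ty_\circ}{\hat\lambda_r-\hat\kappa}.
\label{lin}
\end{equation}
We choose $\pi_1$ if $\hat\tau_L<(\tau_1+\tau_2)/2$, and $\pi_2$ otherwise.
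This rule is linear in $x_0$.
It combines the NR methodology with principal component regression and is close to the negatively ridged rule of \citet{CAJ21}.
We use it to show that our lower bounds for linear rules are attained.

\subsection{Choice of $k$}
The bound (\ref{bound}) can be obtained without knowing $k$.
Let $\hQ_j$ and $d_j$ denote $\hQ$ and $d$ for $k=j$, and let
$$
\mathcal T(y_i)=\min_{2\le j\le n-2}\big\{100(n/d_j)^{1/2}\|\hQ_jy_i\|\big\}^{d_j}.
$$
\begin{proposition}
\label{pro2}
Choose $\pi_1$ if $\mathcal T(y_1)<\mathcal T(y_2)$, and $\pi_2$ otherwise.
Then, for every $k\in\{2,\dots,n-2\}$, $e(i)$ is at most $n$ times the right-hand side of (\ref{bound}) with $10C_0$ in place of $C_0$.
\end{proposition}

\section{Optimal error rates for the SSE model}
We call a classifier \emph{score-based} if it depends on $x_0$ only through $U^Tx_0$, where $U$ is a $p\times n$ matrix computed from the training data.
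Its dependence on the training data is arbitrary.
This class contains all linear rules, among them DBDA, T-DBDA, the linear support vector machine and the rule of \citet{CAJ21}.
It also contains every rule, linear or not, applied to principal component scores defined by the training data.
Let $R$, $R_S$ and $R_L$ be the infimum of
$$
\sup_\Theta\ \max_{i=1,2}e(i)
$$
over all, score-based and linear classifiers, respectively. Then $R\le R_S\le R_L$.
The classifiers may use $k$, $\Delta_*$ and the $\lambda_r^*$s.

\subsection{Optimal order for every sample size}
\begin{theorem}
\label{thm2}
Assume (C-i) to (C-iii). There are $c,C>0$, depending only on $k$ and $c_0$, such that for $\eps\le c$
\begin{gather*}
(c\eps)^{n-k-1}\le R\le(C\eps)^{n-k-1},\\
(c\eps)^{(n-k-1)/2}\le R_S\le R_L\le(C\eps)^{(n-k-1)/2}.
\end{gather*}
The upper bounds are attained by D-DBDA and by the rule (\ref{lin}), respectively.
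\end{theorem}

The only statistic used by D-DBDA beyond the training data and the scores $Y_j^Tx_0$, $j<n$, is $\|x_0-\bar x\|$.
This one number doubles the power of $\eps$, even though the two classes have the same covariance matrix.

\subsection{Optimal error exponents}
Put $\mathcal I_1(\rho)=\mathcal I_2(\rho)=\rho/2$ for $\rho\le1$. For $\rho>1$ put
$$
\mathcal I_1(\rho)=\frac{1+\log\rho}{2},\qquad
\mathcal I_2(\rho)=\frac{\rho-\sqrt{\rho(\rho-1)}+\log(\sqrt\rho+\sqrt{\rho-1})}{2}.
$$
\begin{theorem}
\label{thm3}
Assume (C-i), (C-ii) and (C-iv). Then
$$
-\frac{\log R}{n}\to\mathcal I_1(\rho),\qquad
-\frac{\log R_S}{n}\to\mathcal I_2(\rho),\qquad
-\frac{\log R_L}{n}\to\mathcal I_2(\rho).
$$
The first exponent is attained by D-DBDA, and the other two by the rule (\ref{lin}).
\end{theorem}

The exponents have the variational form
\begin{equation}
\mathcal I_j(\rho)=\min_{0<s\le1}\frac{\rho f_j(s)-\log s}{2},\qquad f_1(s)=s,\quad f_2(s)=\frac{2s^2}{1+s^2}.
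\label{var}
\end{equation}
For $j=2$, put $s=\ee^{-x}$ and minimize the convex function $\rho(1-\tanh x)+x$ over $x\ge0$.
Since $f_2<f_1$ on $(0,1)$, we have $\mathcal I_2(\rho)<\mathcal I_1(\rho)<\rho/2$ for $\rho>1$.
In view of Proposition \ref{pro1}, estimating $A$ costs nothing in the exponent if and only if $\rho\le1$.
Linear rules have the optimal exponent in exactly the same range.

\begin{remark}
\label{rem2}
The following picture lies behind the proofs.
Let $P$ be the orthogonal projection onto the complement of the column space of $F$, and let
\begin{equation}
B=[u,v]^TP[u,v].
\label{B}
\end{equation}
The determinant of $B$ is small when a combination of the spike scores happens to lie near the plane of the two label vectors.
For fixed $n$, the probability that $\det B\le x$ is of order $x^{d/2}$.
D-DBDA breaks down when $\det B$ is of order $\eps^2$, and a score-based rule already when it is of order $\eps$.
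Related effects are known in array processing: the beta-distributed loss factor of \citet{RMB74}, and the loss of one order of diversity per nulled interferer in \citet{WSG94}.
Gains from nonlinear predictors in linear problems are also known in learning theory \citep{F18}.
For two-sample tests under strong spikes, \citet{W26} proved a loss of power for a different restricted class of procedures.
\end{remark}

\begin{remark}
The lower bounds use only parameters with $\lambda_{k+1}=\cdots=\lambda_p=1$, and they hold for every model containing that part of $\Theta$.
They make use of the fact that $\Delta_A$ is not known exactly.
The upper bounds use normality and the common covariance matrix. We make no claim about them in the wider setting of \citet{AY19}.
\end{remark}

\section{Examples}
First, let $n$ be fixed, and let $\Delta_*$ and the $\lambda_r^*$s be of order $p$, as in \citet{CAJ21}.
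The oracle error rate is at most $\ee^{-cp}$, whereas
$$
R\asymp p^{-(n-k-1)/2}\quad\text{and}\quad R_L\asymp p^{-(n-k-1)/4}.
$$
With $k=3$ and $n=10$, D-DBDA attains $p^{-3}$ and the best linear rule attains $p^{-3/2}$.
A linear rule needs $n=16$ to attain $p^{-3}$.

Next, consider a common-covariance version of setting (S-i) in \citet{AY19}.
Let $n_1=\lceil p^{2/5}\rceil$, $n_2=2n_1$, $(\lambda_1^*,\lambda_2^*)=(p^{2/3},p^{1/2})$ and $\Delta_*=a^2p^{1/2}$.
This signal corresponds to a shift of size $a$ in $p^{1/2}$ variables.
Theorem \ref{thm3} applies with $\rho=a^4/18$, so that the exponents separate at $a=18^{1/4}\approx2.06$.
Table \ref{tab1} lists some values.

\begin{table}[h]
\centering
\caption{Error exponents given by Proposition \ref{pro1} and Theorem \ref{thm3}}
\label{tab1}
\begin{tabular}{lccccc}
\hline
$\rho$ & 1 & 2 & 5 & 10 & 100\\
\hline
Oracle rule & 0.5 & 1 & 2.5 & 5 & 50\\
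Best classifier & 0.5 & 0.847 & 1.305 & 1.651 & 2.803\\
Best linear classifier & 0.5 & 0.734 & 0.986 & 1.166 & 1.747\\
\hline
\end{tabular}
\end{table}

\section{Proofs}
\subsection{Preliminaries}
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.
Note that $1\le m\le\|y_i\|^2\le m+1\le n$ and $\tau_2-\tau_1=g$.
Under (C-i) we have $m\asymp d\asymp n$, so that a factor $C^n$ may be written as $C^d$.

Let $X=\xi^TG\xi-\tr(G)+b^T\xi$, where $\xi$ is standard normal and $G$ is symmetric.
Diagonalizing $G$ gives $\log E(\ee^{sX})\le s^2\Var(X)/(2-4|s|\|G\|)$ for $2|s|\|G\|<1$. Hence
\begin{equation}
\Pr(X\ge x)\le\exp\Big\{-\frac{x^2}{2\Var(X)+4\|G\|x}\Big\}\quad\text{for }x>0.
\label{bern}
\end{equation}
For positive integers $a$ and $b$ we also use the Chernoff bounds
\begin{equation}
\Pr(\chi^2_a\le ax)\le(\ee x)^{a/2},\qquad
\Pr\{\Beta(a/2,b/2)\le x\}\le\{\ee(a+b)x/a\}^{a/2}.
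\label{small}
\end{equation}
See Lemma 2.2 of \citet{DG03} for the second one.

For a unit vector $w$, the variable $w^TNw$ has the form of $X$, with $\|G\|=\lambda_{k+1}$ and variance at most $2\Psi+4n\mu_A^T\Sigma\mu_A$.
Applying (\ref{bern}) on a $1/4$-net of size $9^n$ and then integrating, we obtain, with an absolute constant $C$,
\begin{equation}
\Pr(\|N\|>Csn^{1/2}\Delta_A\eps_A)\le\ee^{-sn}\ \ (s\ge1),\qquad
\{E\|N\|^n\}^{1/n}\le Cn^{1/2}\Delta_A\eps_A .
\label{N}
\end{equation}
Under (M-i) and (C-iii) we have $\eps_A\le C\eps$.

When $\omega=0$, $P$ is a uniformly distributed projection of rank $d+1$.
Then $B$ in (\ref{B}) has the $2\times2$ matrix beta distribution with $d+1$ and $k$ degrees of freedom.
Let $s_1\le s_2$ be its eigenvalues, and let $(\cos\psi,\sin\psi)^T$, $\psi\in[0,\pi)$, be the eigenvector for $s_2$.
We use the following classical facts; see \citet[Section 3.3]{M82} and \citet[Section 8.4]{A03}.
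The variable $(\det B)^{1/2}$ is $\Beta(d,k)$.
The angle $\psi$ is uniform and independent of $(s_1,s_2)$.
If $k=1$, then $s_2=1$. If $k\ge2$, the density of $(s_1,s_2)$ is proportional to
$$
(s_1s_2)^{d/2-1}\{(1-s_1)(1-s_2)\}^{(k-3)/2}(s_2-s_1).
$$
The integral of this function decreases in $d$.
Hence, for $\omega=0$, $k\ge1$, $d\ge2$, $\eta>0$ and $0<x\le1-2\eta$,
\begin{equation}
\Pr\{(1-\eta)x\le s_1\le x,\ s_2\ge1-\eta\}\ge c(k,\eta)\{(1-\eta)^2x\}^{d/2}.
\label{Blow}
\end{equation}

Let $\ell$ be the $(k+1)$th largest eigenvalue of $M_\circ$.
\begin{lemma}
\label{lem1}
Assume (M-i), (C-i) and (C-ii). For all $x>0$,
$$
\Pr(\det B\le x)\le\exp(Cn^{7/8})x^{d/2},\qquad \Pr(\ell\le xn\Delta_*)\le(Cx)^{d/2}.
$$
\end{lemma}
\begin{proof}
A $\Beta(d,k)$ variable is the $d$th smallest of $d+k-1$ uniform variables.
So the first probability is at most $n^kx^{d/2}$ when $\omega=0$.
In general, the density of $Z+y\omega^T$ is at most $(1+\eta)^{nk/2}\exp\{n\|\omega\|^2/(2\eta)\}$ times that of $(1+\eta)^{1/2}Z$.
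Taking $\eta=\zeta^{1/2}$ gives the first bound.

Since $\|\omega\|\le1$ and $\min\{\lambda_k,\Delta_A\}\ge c\Delta_*$, we have $\ell\ge c\Delta_*s_{\min}^2$, where $s_{\min}$ is the smallest singular value of $[Z_\circ,y_\circ]$.
Now $s_{\min}^{-2}\le\sum_{j=1}^{k+1}r_j^{-2}$, where $r_j$ is the distance of the $j$th column from the span of the others.
Here $r_j^2$ is $\chi^2_d$ for $j\le k$, and $r_{k+1}^2/m$ is $\Beta(d/2,k/2)$.
The second bound follows from (\ref{small}).
\end{proof}

\subsection{Proof of Proposition \ref{pro1}}
Let $x_0\in\pi_1$; the other case is symmetric.
Let $\xi_0$ and $\xi_{ij}$ be the observations centered at their population means and multiplied by $A$.
Then $X=W_A(x_0)+\Delta_A/2$ equals
$$
\mu_A^T(\xi_0-\bar\xi_2)+\xi_0^T(\bar\xi_2-\bar\xi_1)+\sum_{j<j'}\frac{\xi_{1j}^T\xi_{1j'}}{n_1(n_1-1)}-\sum_{j<j'}\frac{\xi_{2j}^T\xi_{2j'}}{n_2(n_2-1)}.
$$
This has the form in (\ref{bern}), with $\|G\|\le1$ and $\Var(X)=\Psi\{m^{-1}+O(n^{-2})\}+O(\Delta_A)$.
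Taking $x=\Delta_A/2$ gives the first claim. Under (C-iv) it gives $e(1)\le\exp[-\{1+o(1)\}t^2/2]$.

For the converse, take $\lambda_{k+1}=\cdots=\lambda_p=1$, so that $\Var(X)\sim p/m$.
For $s=O(n/\Delta_*)=o(1)$ we have $\log E(\ee^{sX})=\{1+o(1)\}s^2\Var(X)/2$.
The G\"artner--Ellis theorem for $X/\Delta_*$ then gives the exponent $\rho/2$.

\subsection{Proof of Theorem \ref{thm1}}
Constants in this subsection are absolute.
Let $a=Py/(\Delta_A\|Py\|^2)$, so that $Ma=y$.
By (\ref{dec}) and Weyl's inequality, the $d$ smallest eigenvalues of $K-\kappa I_n$ are at most $\|N\|$ in absolute value. Hence
\begin{equation}
\|\hQ(K-\kappa I_n)\|\le\|N\|,\qquad\|\hQ M\|\le2\|N\|,\qquad \|\hQ y\|\le\frac{2\|N\|}{\Delta_A\|Py\|}.
\label{weyl}
\end{equation}
Write the false label vector as $y'=c_1y+c_2w$, where $w$ is a unit vector orthogonal to $y$.
Then $|c_1|\le2^{1/2}$ and $c_2=gm^{1/2}/\|y\|>1/2$.
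An error implies $\|\hQ y'\|\le\|\hQ y\|$, and therefore $\|\hQ w\|\le5\|\hQ y\|$.

If $O$ is orthogonal and $Oy=y$, then $YO$ has the same distribution as $Y$.
So we may take $w$ to be uniform on the unit sphere of $y^\perp$ and independent of $Y$.
Suppose that $\|\hQ y\|\le1/2$.
The quadratic form of $\hQ$ on $y^\perp$ then has $d$ eigenvalues not less than $1-\|\hQ y\|^2/\|y\|^2\ge3/4$.
Given $Y$, $\|\hQ w\|^2$ is thus at least $3/4$ times a $\Beta(d/2,k/2)$ variable.
By (\ref{small}),
$$
\Pr(\|\hQ w\|\le5\|\hQ y\|\mid Y)\le\{10(n/d)^{1/2}\|\hQ y\|\}^d .
$$
This holds trivially when $\|\hQ y\|>1/2$.
Since $N$ and $F$ are independent, (\ref{weyl}) gives
\begin{equation}
e(i)\le E\{10(n/d)^{1/2}\|\hQ y\|\}^d\le\{20(n/d)^{1/2}/\Delta_A\}^d\,E\|N\|^d\,E\|Py\|^{-d}.
\label{main}
\end{equation}

Let $z=(Z+y\omega^T)^Ty/\|y\|$, which is $N_k(\|y\|\omega,I_k)$.
Let $Z_\perp$ be the $(n-1)\times k$ matrix of coordinates of $Z$ in $y^\perp$. Then
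$$
\|y\|^2/\|Py\|^2=1+z^T(Z_\perp^TZ_\perp)^{-1}z ,
$$
which is distributed as $1+\|z\|^2/\chi^2_{d+1}$ with an independent denominator.
Since $E(\chi^2_{d+1})^{-d/2}=2^{-d/2}\Gamma(1/2)/\Gamma\{(d+1)/2\}\le(C/d)^{d/2}$, we have
$$
\{E\|Py\|^{-d}\}^{1/d}\le C\{n/(md)\}^{1/2}(1+\|\omega\|).
$$
Substituting this and (\ref{N}) into (\ref{main}) proves the theorem.

\subsection{Proof of Proposition \ref{pro2}}
Randomize $w$ as above and condition on $Y$.
We show that the conditional error probability is at most $n\mathcal T(y)$, and so may assume $\mathcal T(y)\le1$.
An error implies that, for some $j$,
$$
\|\hQ_jy'\|\le x_j:=\mathcal T(y)^{1/d_j}(d_j/n)^{1/2}/100\le1/100 .
$$
The angle between $y$ and $y'$ is at most $2\arctan(1/2)$.
So this event is empty unless $y$ makes an angle below $54^\circ$ with the kernel of $\hQ_j$.
In that case, $\hQ_j$ restricted to $y^\perp$ has $d_j$ singular values above $1/2$.
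The event then confines the projection of $w$ on a $d_j$-dimensional subspace to a ball of radius $4x_j$.

For $j\ge2$ this projection has density at most $\Gamma\{(d_j+j)/2\}/\{\pi^{d_j/2}\Gamma(j/2)\}$.
Hence the event has probability at most
$$
\frac{\Gamma\{(d_j+j)/2\}(4x_j)^{d_j}}{\Gamma(j/2)\Gamma(d_j/2+1)}\le(\ee n/d_j)^{d_j/2}(4x_j)^{d_j}\le\mathcal T(y).
$$
Summing over $j$ gives $e(i)\le nE\{\mathcal T(y)\}$.
Bounding $\mathcal T(y)$ by its term $j=k$, we conclude as in (\ref{main}).

\subsection{Proofs of the upper bounds in Theorems \ref{thm2} and \ref{thm3}}
Put
\begin{equation}
b_1=\|Py\|^2,\quad b_2=\|Pv\|^2,\quad b=y^TPv,\quad\text{so that}\quad b_1b_2-b^2=m\det B .
\label{bs}
\end{equation}
Let $q$ and $a_\circ$ be the vectors in the span of $Py$ and $Pv$ determined by
$$
q^Tv=1,\quad q^Ty=0,\qquad a_\circ^Tv=0,\quad a_\circ^Ty=1/\Delta_A .
$$
Then $Mq=0$ and $Ma_\circ=y$. Also $q=Qv/\|Qv\|^2$, where $Q$ projects onto the kernel of $M$.
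With $a$ as in Section 6.3, we have $a^Tq=0$ and $\|q\|^2=b_1/(m\det B)$, and
\begin{equation}
\|a\|^2\|q\|^2=\frac{1}{\Delta_A^2m\det B},\qquad
\|a_\circ\|^2\|q\|^2+(a_\circ^Tq)^2=\frac{b_1b_2+b^2}{(\Delta_Am\det B)^2}.
\label{norms}
\end{equation}
Let $\hat\tau$ minimize $\|\hQ(m^{1/2}u+sv)\|$ over $s$.
D-DBDA selects the $\tau_i$ nearer to $\hat\tau$.
So it can err only if $|\hat\tau-\tau|\ge g/2$, and the same holds for the rule (\ref{lin}) with $\hat\tau_L$.
Put $\nu=\|N\|/\ell$ and $N'=N-(\hat\kappa-\kappa)I_n$.
By Weyl's inequality, $\|N'\|\le2\|N\|$.

\begin{lemma}
\label{lem2}
If $4\nu\|q\|^2\le1$, then $|\hat\tau-\tau-a^TNq|\le12\nu\|N\|\|a\|\|q\|^3$.
If $4\nu\le1$, then $|\hat\tau_L-\tau-a_\circ^TN'q|\le16\nu\|N\|\|a_\circ\|\|q\|$.
\end{lemma}
\begin{proof}
By interlacing, the nonzero eigenvalues of $M$ are at least $\ell$.
Since $\hQ$ and $Q$ have the same rank, (\ref{weyl}) gives $\|\hQ-Q\|=\|\hQ(I_n-Q)\|\le2\nu$.
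We have $\hat\tau-\tau=-v^T\hQ y/(v^T\hQ v)$ and
$$
-v^T\hQ y=v^T\hQ Na-v^T\hQ(K-\kappa I_n)\hQ a .
$$
As $Qa=0$, this differs from $v^TQNa$ by at most $4\nu\|N\|\|a\|$.
The denominator differs from $\|Qv\|^2=\|q\|^{-2}$ by at most $2\nu$.
This proves the first claim.

Let $\hQ_\circ$ project onto the last $d-1$ eigenvectors of $K_\circ$. As in (\ref{weyl}), $\|\hQ_\circ M_\circ\|\le2\|N\|$.
The vectors $\beta=v-q$ and $a_\circ$ lie in the column space of $M_\circ$.
They satisfy $y_\circ^T\beta=\tau$, $\|\beta\|\le\|q\|$ and $M_\circ a_\circ=y_\circ$.
Since $(K-\hat\kappa I_n)q=N'q$ and $\hat a^Tv=0$,
$$
\hat\tau_L=\hat a^T(K-\hat\kappa I_n)\beta+\hat a^TN'q=\tau-y_\circ^T\hQ_\circ\beta+\hat a^TN'q .
$$
Here $\|\hQ_\circ y_\circ\|\le2\|N\|\|a_\circ\|$ and $\|\hQ_\circ\beta\|\le2\nu\|q\|$.
The matrix $H=\sum_{r\le k+1}\hat u_r\hat u_r^T/(\hat\lambda_r-\hat\kappa)$ has norm at most $2/\ell$, and
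$$
\hat a=HM_\circ a_\circ=a_\circ-\hQ_\circ a_\circ-HN'_\circ a_\circ .
$$
Thus $\|\hat a-a_\circ\|\le6\nu\|a_\circ\|$, and the second claim follows.
\end{proof}

\emph{Theorem \ref{thm2}.}
The bound for D-DBDA follows from Theorem \ref{thm1}.
By Lemma \ref{lem2} and (\ref{norms}), the rule (\ref{lin}) errs only if
$$
\ell<4\|N\|\quad\text{or}\quad\det B\le C\|N\|/(n^{1/2}\Delta_*).
$$
Conditioning on $N$ and using Lemma \ref{lem1} and (\ref{N}), we obtain
$$
e(i)\le E\{C\|N\|/(n^{1/2}\Delta_*)\}^{d/2}\le(C\eps)^{d/2}.
$$

\emph{Theorem \ref{thm3}.}
All the estimates below are uniform on $\Theta$.
Recall that $\Delta_*^2\asymp p$ and $n/\Delta_*\to0$.
Fix a large $L$ and consider the event
$$
\det B\ge1/L,\quad \ell\ge n\Delta_*/L,\quad\|N\|\le Ln^{1/2}\Delta_*,\quad|\tr(N_\circ)|\le Ln\Delta_* .
$$
We have $\Var\{\tr(N_\circ)\}\le Cnp$.
By Lemma \ref{lem1}, (\ref{bern}) and (\ref{N}), the complement of this event has probability at most $\ee^{-nr_L}$ for large $n$, where $r_L\to\infty$ as $L\to\infty$.

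On the event, $\nu=O(n^{-1/2})$ and $\|q\|=O(1)$, and both $\|a\|$ and $\|a_\circ\|$ are $O(n^{-1/2}/\Delta_*)$. Moreover,
$$
(d-1)(\hat\kappa-\kappa)=\tr\{\hQ_\circ(M_\circ+N_\circ)\}=\tr(N_\circ)+O(\|N\|),
$$
so that $\hat\kappa-\kappa=O(\Delta_*)$.
Lemma \ref{lem2} now gives
$$
\hat\tau-\tau=a^TNq+o(1),\qquad\hat\tau_L-\tau=a_\circ^TNq+o(1).
$$

Condition on $F$, with $s=\det B\ge1/L$.
Both leading terms have the form in (\ref{bern}) with $\|G\|=o(1/n)$.
The variance of $a^TNq$ is
$$
\Psi\{\|a\|^2\|q\|^2+(a^Tq)^2\}+\mu_A^T\Sigma\mu_A\|q\|^2/\Delta_A^2,
$$
in which the last term is $o(1/n)$. The same formula holds for $a_\circ$. Next,
$$
(b_1b_2+b^2)/m=B_{11}B_{22}+B_{12}^2+o(1)\le\tr(B^2)/2+o(1)\le(1+s^2)/2+o(1),
$$
since the eigenvalues of $B$ lie in $[0,1]$.
By (\ref{norms}), the two variances are at most $\{1+o(1)\}/\{4t^2f_j(s)\}$ for $j=1$ and $j=2$, respectively.
By (\ref{bern}), the leading term exceeds $g/2-o(1)$ in absolute value with conditional probability at most $\exp\{-n\rho f_j(s)/2+o(n)\}$.

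Divide $[1/L,1]$ into finitely many short intervals and apply Lemma \ref{lem1} to each.
Letting their length tend to zero and then $L\to\infty$, we obtain $e(i)\le\exp\{-n\mathcal I_j(\rho)+o(n)\}$ from (\ref{var}).

\subsection{Proofs of the lower bounds in Theorems \ref{thm2} and \ref{thm3}}
We treat arbitrary rules as Case 1 and score-based rules as Case 2.
The idea is to move $x_0$ continuously from $\pi_1$ to $\pi_2$, while adjusting the spike scores and the signal size so that the distribution of the data hardly changes.

By (C-iii), $\Delta_*/n\ge1/(c_0\eps^2)$ and $p/n^2\ge1/(c_0\eps)^2$.
So in Theorem \ref{thm2} both ratios may be assumed larger than any given constant.
In Theorem \ref{thm3} both diverge.

\medskip\noindent\emph{Step 1: a prior.}
As in \citet{N22}, we put a Gaussian prior on the unknown directions.
Let $V=[V_1,\dots,V_{k+1}]$ be a $p\times(k+1)$ matrix of independent $N(0,1/p)$ variables.
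Let $\gamma$ be independent of $V$ and uniform on $[1-\zeta/2,1+\zeta/2]$. Put
$$
\Sigma=I_p+\sum_{r=1}^k\lambda_r^*V_rV_r^T,\qquad\mu=(\gamma\Delta_*)^{1/2}V_{k+1}.
$$
Let $\mathcal V$ be the event $\|V^TV-I_{k+1}\|\le c\zeta$.
On $\mathcal V$, each of the ratios $(\lambda_r-1)/\lambda_r^*$ ($r\le k$), $\Delta_A/(\gamma\Delta_*)$ and $\|\mu\|^2/(\gamma\Delta_*)$ is within $c\zeta$ of one.
Also, $\lambda_{k+1}=1$ and $\|\omega\|^2\le(\|\mu\|^2-\Delta_A)/\lambda_k$.
Since $\lambda_k^*/n$ is large, (M-i) holds on $\mathcal V$ if $c$ is small.
By (\ref{bern}),
\begin{equation}
\Pr(\mathcal V^c)\le C\exp(-cp/n^{1/2}).
\label{V}
\end{equation}

Let $\mu_1$ be $N_p(0,s^2I_p)$, independently, and let $s\to\infty$ with $n$ and $p$ fixed.
The data are equivalent to $(\bar x,Y)$, and $Y$ does not involve $\mu_1$.
Up to a total variation error tending to zero, $\bar x$ is $N_p(0,s^2I_p)$ and independent of $(\gamma,V,Y)$, for either class of $x_0$.
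It therefore suffices to consider rules in which $\bar x$ is held at an arbitrary fixed value.
These are functions of $Y$.
In Case 2 they depend on $Y_n$ only through $U^TY_n$, where $U$ is a function of $Y_\circ=[Y_1,\dots,Y_{n-1}]$.

From now on, $Z$ denotes the standard normal $n\times k$ matrix in the representation
$$
Y=V[Z\Lambda^{1/2},(\gamma\Delta_*)^{1/2}y]^T+(\text{standard normal noise}),\qquad\Lambda=\diag(\lambda_1^*,\dots,\lambda_k^*).
$$
Given $\theta=(\gamma,Z)$, the $p$ rows of $Y$ are independent $N_n(0,\Omega)$ vectors, where
$$
\Omega=I_n+(Z\Lambda Z^T+\gamma\Delta_*yy^T)/p .
$$
Let $e_i(\theta)$ be the conditional error probability given $\theta$ when $x_0\in\pi_i$.
Since $\mathcal V$ is independent of $\theta$, it remains to bound from below
\begin{equation}
\frac12\sum_{i=1}^2E\big[\{e_i(\theta)-\Pr(\mathcal V^c)\}_+\big].
\label{bayes}
\end{equation}

\medskip\noindent\emph{Step 2: a testing bound.}
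\begin{lemma}
\label{lem3}
Let $\Omega(\tau)$, $\tau\in[\tau_1,\tau_2]$, be a smooth path of positive definite matrices with $\|\Omega^{-1/2}\dot\Omega\Omega^{-1/2}\|_F\le D$.
For any test between $N(0,\Omega(\tau_1))$ and $N(0,\Omega(\tau_2))$ based on $p$ observations, the sum of the two error probabilities is at least
$$
\exp(-pD^2/16-pD^3/48-p^{1/2}D/2).
$$
\end{lemma}
\begin{proof}
Choose coordinates in which the two matrices are $\diag(\ee^{\mp\vartheta_j/2})$.
The number $(\sum_j\vartheta_j^2)^{1/2}$ is their geodesic distance in the metric of the statement \citep[Theorem 6.1.6]{B07}, so it is at most $D$.
Let $\phi_1$ and $\phi_2$ be the joint densities and let $X=\log(\phi_2/\phi_1)$.
The sum of the errors is at least
$$
\int\min(\phi_1,\phi_2)=\int(\phi_1\phi_2)^{1/2}\ee^{-|X|/2}.
$$
The mass of $(\phi_1\phi_2)^{1/2}$ is $\prod_j\cosh(\vartheta_j/2)^{-p/2}\ge\ee^{-pD^2/16}$.
Under the normalized density, $X$ has mean $p\sum_j\{\tanh(\vartheta_j/2)-\vartheta_j/2\}$ and variance $2p\sum_j\tanh^2(\vartheta_j/2)$.
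So $E|X|\le pD^3/24+p^{1/2}D$, and Jensen's inequality completes the proof.
\end{proof}

\noindent\emph{Step 3: a flow.}
Let $\tau$ run over $[\tau_1,\tau_2]$ and put $y=m^{1/2}u+\tau v$.
Let $P=I_n-Z(Z^TZ)^{-1}Z^T$, and define $B$, $b_1$, $b_2$ and $b$ by (\ref{B}) and (\ref{bs}). Set
$$
(\alpha_1,\alpha_2)=\Big(\frac{2b}{b_1},\,0\Big)\ \text{ in Case 1},\qquad
(\alpha_1,\alpha_2)=\frac{2b\,(b_2,\,b_1)}{b_1b_2+b^2}\ \text{ in Case 2},
$$
and let $J=yv^T+vy^T-\alpha_1yy^T-\alpha_2vv^T$. Expanding the square gives
\begin{equation}
\|PJP\|_F^2=2m\det B\ \text{ in Case 1},\qquad\|PJP\|_F^2=\frac{2(m\det B)^2}{b_1b_2+b^2}\ \text{ in Case 2}.
\label{PJP}
\end{equation}
Let $\theta$ move according to
\begin{equation}
\dot\gamma=-\alpha_1\gamma,\qquad\dot Z=-\frac{\gamma\Delta_*}{2}(I_n+P)JZ(Z^TZ)^{-1}\Lambda^{-1}.
\label{ode}
\end{equation}
The second equation is the tangent-space projection used by \citet{KL07} for low-rank approximation.
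The derivative of $Z\Lambda Z^T$ is $-\gamma\Delta_*(J-PJP)$, and that of $\gamma\Delta_*yy^T$ is $\gamma\Delta_*(J+\alpha_2vv^T)$. Therefore
\begin{equation}
\dot\Omega=\gamma\Delta_*(PJP+\alpha_2vv^T)/p .
\label{dot}
\end{equation}
Let $\theta'$ be the value at $\tau_2$ of the solution starting from $\theta$ at $\tau_1$.
Let $\mathcal S(\theta)$ be the maximum of $(\gamma\Delta_*)^2\|PJP\|_F^2/p$ along this solution.

\begin{lemma}
\label{lem4}
Let $b_0>0$, $\sigma\ge1/2$ and $\delta=\sigma^{-2}n^{-1/2}$.
Let $\mathcal E$ be a measurable set of $\theta$ on which $|\gamma-1|\le\zeta/4$, $\det B>0$, all the singular values of $Z$ lie in $[\sigma n^{1/2},4\sigma n^{1/2}]$, and
\begin{equation}
b_1\ge2b_0m,\quad b_2\ge2b_0,\quad b_2/b_1\le(\zeta/40)^2\quad\text{for all }\tau\in[\tau_1,\tau_2].
\label{reg}
\end{equation}
There are $\delta_0$ and $C$, depending only on $k$, $c_0$ and $b_0$, such that the following hold when $\delta\le\delta_0$.
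\begin{description}
\item[(a)] Solutions starting in $\mathcal E$ exist on $[\tau_1,\tau_2]$. Along them $|\gamma-1|\le\zeta/2$, and $B$ and $\log\det B$ change by at most $C\delta$.
\item[(b)] $E\{f(\theta)\}\ge\exp(-Cn^{1/2})E\{f(\theta')1_{\mathcal E}(\theta)\}$ for every measurable $f\ge0$.
\item[(c)] If $\theta\in\mathcal E$ and $\mathcal S(\theta)\le C_1n$, then $e_1(\theta)+e_2(\theta')\ge\exp\{-\mathcal S(\theta)/16-C_2n^{1/2}\}$, where $C_2$ depends also on $C_1$.
\end{description}
\end{lemma}
\begin{proof}
(a) Let $\widetilde Z=Z/(\sigma n^{1/2})$.
Consider the region in which $1/2<\gamma<2$, $b_1>b_0m$, $b_2>b_0$, and the singular values of $\widetilde Z$ lie in $(1/2,5)$.
There $m^{1/2}\alpha_1$ and $m^{-1/2}\alpha_2$ are functions of $(b_1/m,b_2,b/m^{1/2})$ which are bounded together with their derivatives.
The same is then true of $n^{-1/2}J$ as a function of $P$.
By (C-ii), $\|\Delta_*\Lambda^{-1}\|\le c_0$.
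So the velocity of $\widetilde Z$ and its derivative with respect to $\widetilde Z$ are bounded by $C\delta$, with $\widetilde Z$ measured in the Frobenius norm.

Differentiating $P$ gives
$$
\dot P=PJH+HJP,\qquad H=\gamma\Delta_*Z(Z^TZ)^{-1}\Lambda^{-1}(Z^TZ)^{-1}Z^T .
$$
The columns of $J$ lie in the span of $u$ and $v$.
Hence $\dot B=BG+G^TB$, where $G=[u,v]^TJH[u,v]$ and $\|G\|\le C\delta$.
The derivatives of $B$ and $\log\det B$ are therefore $O(\delta)$.
For small $\delta_0$, (\ref{reg}) then gives $|\alpha_1|\le2(b_2/b_1)^{1/2}\le\zeta/10$ along the solution.
So the solution cannot leave the region, and $|\gamma-1|\le\zeta/2$.

(b) The divergence of the vector field (\ref{ode}) is at most $|\alpha_1|+Cnk\delta\le Cn^{1/2}$ in absolute value.
The derivative of $\|Z\|_F^2$ is at most $C\sigma^2n\delta=Cn^{1/2}$ in absolute value, and $\gamma$ stays in the support of its uniform prior.
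The claim follows from Liouville's formula and the one-to-one change of variables $\theta\mapsto\theta'$.

(c) Since $\Omega\succeq I_n$, in Case 1 we may apply Lemma \ref{lem3} with $D^2=\mathcal S/p$, by (\ref{dot}).
As $p\ge n^2$, the terms $pD^3$ and $p^{1/2}D$ are $O(n^{1/2})$.

In Case 2, parametrize $\Omega$ by $\Omega_\circ$, the vector $\beta$ of regression coefficients of the last coordinate on the others, and the residual variance $\upsilon=1/(v^T\Omega^{-1}v)$.
The chain rule for Fisher information gives
$$
\|\Omega^{-1/2}\dot\Omega\Omega^{-1/2}\|_F^2=\|\Omega_\circ^{-1/2}\dot\Omega_\circ\Omega_\circ^{-1/2}\|_F^2+2\dot\beta^T\Omega_\circ\dot\beta/\upsilon+(\dot\upsilon/\upsilon)^2 .
$$
Neither $\Omega_\circ$ nor $\beta$ involves the entry $\Omega_{nn}$.
So the first two terms on the right are unchanged if $\alpha_2vv^T$ is dropped from (\ref{dot}), and their sum is at most $\mathcal S/p$.
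By (C-iii),
$$
|\dot\upsilon|/\upsilon\le\|\dot\Omega\|\le Cn^{1/2}\Delta_*/p\le Cn^{-1/2}.
$$
Replace $\upsilon$ along the whole path by its minimum $\upsilon_0$.
Lemma \ref{lem3} applies to the modified path with $D^2=\exp(Cn^{-1/2})\mathcal S/p$ and gives the claimed bound for it.

We may take $U$ to have at most $n$ orthonormal columns.
Given $Y_\circ$, the vector $U^TY_n$ is $N(U^TY_\circ\beta,\upsilon I)$.
Its density is everywhere at least $(\upsilon_0/\upsilon)^{n/2}\ge\exp(-Cn^{1/2})$ times the modified density.
The error probabilities of a score-based rule satisfy the same inequality, which proves (c).
\end{proof}

Suppose that $\mathcal S\le C_1n$ on $\mathcal E$.
Since $p/n^2$ is large, (\ref{V}) shows that $2\Pr(\mathcal V^c)$ is less than half of the bound in (c).
Applying (b) to the term $i=2$, we find that (\ref{bayes}) is at least
\begin{equation}
\Pr(\mathcal E)\exp\Big(-\sup_{\mathcal E}\mathcal S/16-Cn^{1/2}\Big),
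\label{final}
\end{equation}
where $C$ depends on $k$, $c_0$, $b_0$ and $C_1$.

\medskip\noindent\emph{Step 4: choice of $\mathcal E$.}
We define $\mathcal E$ by the conditions on $\gamma$ and on the singular values in Lemma \ref{lem4}, the event in (\ref{Blow}), and an interval for $\psi$.
These four events are independent.

The singular values of $Z$ lie in $[n^{1/2}/2,2n^{1/2}]$ with probability at least $c$, since this probability is positive for each $n$ and tends to one.
By scaling the normal density, they lie in $[\sigma n^{1/2},4\sigma n^{1/2}]$ with probability at least $c\exp(-8\sigma^2kn)$.

\emph{Theorem \ref{thm2}.}
Take $\eta=1/4$, with $x=\eps^2$ in Case 1 and $x=\eps$ in Case 2.
Take $\psi\in[\psi_0,2\psi_0]$, where $\psi_0=10^{-3}c_0^{-1/2}$.
We may assume $x\le\psi_0^2$. Then
$$
b_1/m\ge s_2(\cos\psi-\sin\psi)^2\ge1/2,\qquad b_2=s_2\sin^2\psi+s_1\cos^2\psi\in[\psi_0^2/2,\,5\psi_0^2].
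$$
So (\ref{reg}) holds with $b_0=\psi_0^2/4$.
Take $\sigma$ to be a constant so large that $\delta\le\delta_0$.
By (\ref{Blow}), $\Pr(\mathcal E)\ge c^nx^{d/2}$.
By (\ref{PJP}) and (a), $\|PJP\|_F^2\le Cm\eps^2$ in both cases, so that $\mathcal S\le Cn$.
Hence (\ref{final}) is at least $c^nx^{d/2}$.
This gives $R\ge(c\eps)^d$ and $R_S\ge(c\eps)^{d/2}$.

\emph{Theorem \ref{thm3}.}
Fix $x\in(0,1)$ and a small $\eta>0$. Take $\sigma=1/2$ and $|\psi-\pi/4|\le\eta$.
On $\mathcal E$ we have $B\succeq(x/2)I_2$, so that (\ref{reg}) holds with $b_0=x/4$ for large $n$. Also, $\delta\to0$.
Along the flow, $B$ is within $O(\eta)+o(1)$ of
$$
\frac12\begin{pmatrix}1+x&1-x\\1-x&1+x\end{pmatrix}.
$$
For this matrix $\det B=x$ and $B_{11}B_{22}+B_{12}^2=(1+x^2)/2$.
By (\ref{PJP}), in Case $j$,
$$
\mathcal S\le8t^2\{f_j(x)+O(\eta)+o(1)\}.
$$
By (\ref{Blow}), the bound (\ref{final}) is at least
$$
\exp\Big[-\frac n2\big\{\rho f_j(x)-\log x+O(\eta)+o(1)\big\}\Big].
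$$
Let $n\to\infty$, then $\eta\to0$, and optimize over $x$.
By (\ref{var}), we obtain $R\ge\exp\{-n\mathcal I_1(\rho)-o(n)\}$ and $R_S\ge\exp\{-n\mathcal I_2(\rho)-o(n)\}$.
This completes the proofs of Theorems \ref{thm2} and \ref{thm3}.

\begin{thebibliography}{99}

\bibitem[Agarwal et al.(2021)]{ASSS21}
Agarwal, A., Shah, D., Shen, D., Song, D. (2021). On robustness of principal component regression. {\em Journal of the American Statistical Association, 116}, 1731--1745.

\bibitem[Anderson(2003)]{A03}
Anderson, T.W. (2003). {\em An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley.

\bibitem[Aoshima and Yata(2014)]{AY14}
Aoshima, M., Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. {\em Annals of the Institute of Statistical Mathematics, 66}, 983--1010.

\bibitem[Aoshima and Yata(2018)]{AY18}
Aoshima, M., Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. {\em Statistica Sinica, 28}, 43--62.

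\bibitem[Aoshima and Yata(2019)]{AY19}
Aoshima, M., Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. {\em Annals of the Institute of Statistical Mathematics, 71}, 473--503 (arXiv:1710.10768).

\bibitem[Bhatia(2007)]{B07}
Bhatia, R. (2007). {\em Positive Definite Matrices}. Princeton University Press.

\bibitem[Bing and Wegkamp(2023)]{BW23}
Bing, X., Wegkamp, M. (2023). Optimal discriminant analysis in high-dimensional latent factor models. {\em The Annals of Statistics, 51}, 1232--1257.

\bibitem[Chan and Hall(2009)]{CH09}
Chan, Y.-B., Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. {\em Biometrika, 96}, 469--478.

\bibitem[Chang et al.(2021)]{CAJ21}
Chang, W., Ahn, J., Jung, S. (2021). Double data piling leads to perfect classification. {\em Electronic Journal of Statistics, 15}, 6382--6428.

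\bibitem[Dasgupta and Gupta(2003)]{DG03}
Dasgupta, S., Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. {\em Random Structures and Algorithms, 22}, 60--65.

\bibitem[Foster et al.(2018)]{F18}
Foster, D.J., Kale, S., Luo, H., Mohri, M., Sridharan, K. (2018). Logistic regression: the importance of being improper. {\em Proceedings of the 31st Conference on Learning Theory}, 167--208.

\bibitem[Ishii(2020)]{I20}
Ishii, A. (2020). A classifier under the strongly spiked eigenvalue model in high-dimension, low-sample-size context. {\em Communications in Statistics -- Theory and Methods, 49}, 1561--1577.

\bibitem[Kelly(1986)]{K86}
Kelly, E.J. (1986). An adaptive detection algorithm. {\em IEEE Transactions on Aerospace and Electronic Systems, 22}, 115--127.

\bibitem[Kim et al.(2022)]{KAJ22}
Kim, T., Ahn, J., Jung, S. (2022). Optimal test-data piling in HDLSS classification with covariance heterogeneity. {\em arXiv preprint}, arXiv:2211.15562.

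\bibitem[Koch and Lubich(2007)]{KL07}
Koch, O., Lubich, C. (2007). Dynamical low-rank approximation. {\em SIAM Journal on Matrix Analysis and Applications, 29}, 434--454.

\bibitem[Minsker et al.(2021)]{MNS21}
Minsker, S., Ndaoud, M., Shen, Y. (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model: a new take on robust interpolation. {\em arXiv preprint}, arXiv:2111.07041.

\bibitem[Muirhead(1982)]{M82}
Muirhead, R.J. (1982). {\em Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[Nakayama(2026)]{N26}
Nakayama, Y. (2026). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. {\em arXiv preprint}, arXiv:2609.39173.

\bibitem[Ndaoud(2022)]{N22}
Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. {\em The Annals of Statistics, 50}, 2096--2126.

\bibitem[Reed et al.(1974)]{RMB74}
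Reed, I.S., Mallett, J.D., Brennan, L.E. (1974). Rapid convergence rate in adaptive arrays. {\em IEEE Transactions on Aerospace and Electronic Systems, 10}, 853--863.

\bibitem[Wang(2026)]{W26}
Wang, P. (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? {\em arXiv preprint}, arXiv:2612.45183.

\bibitem[Winters et al.(1994)]{WSG94}
Winters, J.H., Salz, J., Gitlin, R.D. (1994). The impact of antenna diversity on the capacity of wireless communication systems. {\em IEEE Transactions on Communications, 42}, 1740--1751.

\bibitem[Yata and Aoshima(2012)]{YA12}
Yata, K., Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. {\em Journal of Multivariate Analysis, 105}, 193--215.

\end{thebibliography}
\end{document}
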